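\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathsf{h}}

\begin{document}

\title{Distributed vs.\ Centralized Rates in Gaussian Multi-Agent Estimation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two broadcast protocols for state estimation among $K\geq2$ agents are compared for a symmetric Gaussian measurement model and a common Gaussian test channel. Sankar and Poor showed that the per-user rate of the distributed protocol is strictly smaller than that of the centralized protocol, and that the two rates have the same limit for large $K$. An elementary proof is given that evaluates neither rate and uses no matrices. Each agent's rate is determined by a prediction error, and predicting each broadcast by the average of the earlier ones gives a telescoping bound. For fixed model parameters, this places both rates within $O((\log K)/K)$ of their limit, uniformly in the quantization noise variance. The proof covers both local and linear progressive encoding.
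\end{abstract}

\section{Introduction}

We study $K$ agents, such as the regional operators of a power grid, each of which measures its own state in the presence of noise and of interference from all the other states. The agents improve their estimates by exchanging quantized measurements, at a cost in communication rate and in privacy. This \textit{competitive privacy} problem was formulated for two agents by Sankar, Kar, Tandon, and Poor \cite{SKTP}, whose solution uses Wyner-Ziv coding \cite{WZ}.

For $K$ agents and a symmetric Gaussian model, Sankar and Poor \cite{SP} compared two protocols built on the same Gaussian test channel. The \textit{distributed protocol} exploits the measurements of the listening agents as side information. The \textit{centralized protocol} addresses a virtual chief executive officer (CEO), who has none. Their main result \cite[Theorem~3]{SP} is that the distributed per-user rate is strictly smaller for every $K$, and that the two rates converge as $K\rightarrow\infty$. Their proof, the only one we know of, evaluates both sum-rates through a conditional covariance matrix and Toeplitz determinants. The limits are then extracted from the two closed forms, and the strict inequality is left to a comparison of these forms.

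Both protocols use successive Wyner-Ziv coding, as developed by Draper and Wornell \cite{DW} and by Chen and Berger \cite{CB}. For a single decoder, the sum-rate of symmetrically correlated Gaussian sources is also studied in \cite{WTV}, and its behavior in large networks is obtained from the covariance eigenvalues in \cite{Zhou}. The view of a Gaussian rate as the logarithm of a prediction error is classical; see Zamir, Kochman, and Erez \cite{ZKE} for prediction from noisy past samples. So is the use of conditional entropies in place of determinants \cite[Ch.~17]{CT}.

Taking this view, we prove the theorem of \cite{SP}, including the value of the limit, from three observations:
\begin{enumerate}
\item no agent can predict another agent's broadcast with an error below a fixed floor;
\item side information never hurts, and it strictly helps for the first broadcast;
\item the plain average of the first $k-1$ broadcasts predicts the $k^{th}$ to within a factor $k/(k-1)$ of the floor.
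\end{enumerate}
The factors in the last observation multiply to only $K$, so their effect on the rate per user vanishes. The resulting bound is explicit and uniform in the quantization noise. As in \cite{SP}, the result concerns the single-letter rates of these two protocols, and it does not assert that either is optimal.

Section \ref{Sec_Prelim} describes the model and the protocols. Section \ref{Sec_Main} contains the proof, and Section \ref{Sec_Concl} closes with brief comments.

\section{\label{Sec_Prelim}Preliminaries}

\subsection{Model and Metrics}

The model is that of \cite{SP}. It is memoryless, so we omit the time index. There are $K\geq2$ agents, and agent $k$ measures
\begin{equation}
Y_{k}=X_{k}+\sqrt{h}\sum_{l\neq k}X_{l}+Z_{k},
\end{equation}
where the states $X_{k}\sim\mathcal{N}(0,\sigma_{X}^{2})$ and the noises $Z_{k}\sim\mathcal{N}(0,1)$ are mutually independent. The parameters $h>0$ and $\sigma_{X}^{2}>0$ do not vary with $K$. For $l\neq k$, let
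\begin{subequations}
\begin{align}
\alpha&\equiv\E[Y_{k}^{2}]=1+\sigma_{X}^{2}\left(1+h(K-1)\right),\\
\beta&\equiv\E[Y_{k}Y_{l}]=\sigma_{X}^{2}\big(2\sqrt{h}+h(K-2)\big),\\
\gamma&\equiv\alpha-\beta=1+\sigma_{X}^{2}(1-\sqrt{h})^{2}.
\end{align}
\end{subequations}
Thus $\alpha\geq1$ grows linearly in $K$, $\beta$ is positive, and $\gamma\geq1$ does not depend on $K$.

Agent $k$ conveys a description $\tilde{U}_{k}$, specified below, to all the others. We use the single-letter measures of utility and privacy evaluated in \cite{SP}.

\textit{Utility}: The distortion at agent $k$ is
\begin{equation}
D_{k}=\var(X_{k}\mid Y_{k},\tilde{U}_{1},\ldots,\tilde{U}_{K}).\label{Dist}
\end{equation}

\textit{Privacy}: The leakage of state $k$ to agent $l\neq k$ is
\begin{equation}
L_{k}^{(l)}=I(X_{k};Y_{l},\tilde{U}_{1},\ldots,\tilde{U}_{K}).\label{Leak}
\end{equation}

\subsection{Communication Protocol}

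The agents broadcast once each, in the order $1,\ldots,K$. Let $0<\sigma_{Q}^{2}<\infty$, and let the quantization noises $Q_{k}\sim\mathcal{N}(0,\sigma_{Q}^{2})$ be independent of one another and of all states and measurement noises. Define
\begin{equation}
U_{k}=Y_{k}+Q_{k},\qquad\tilde{U}_{k}=U_{k}+\sum_{l<k}a_{k,l}\tilde{U}_{l}.\label{Enc}
\end{equation}
\textit{Progressive encoding} allows arbitrary real coefficients $a_{k,l}$. \textit{Local encoding} sets them to zero, so that $\tilde{U}_{k}=U_{k}$. We write $U_{<k}=(U_{1},\ldots,U_{k-1})$, and likewise $\tilde{U}_{<k}$.

For a receiver that holds the earlier descriptions and side information $S$, the Wyner-Ziv rate of broadcast $k$ is
\begin{equation}
r_{k}(S)=I(\tilde{U}_{k};Y_{k},\tilde{U}_{<k})-I(\tilde{U}_{k};S,\tilde{U}_{<k}).\label{WZrate}
\end{equation}
The distributed protocol must serve every other agent, whereas the CEO has no side information. The rates of the two protocols are therefore
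\begin{equation}
R_{k}^{Dist}=\max_{l\neq k}r_{k}(Y_{l}),\qquad R_{k}^{CEO}=r_{k}(\emptyset).\label{Rates}
\end{equation}
These are the rates in \cite[(20)--(23), (27)--(29)]{SP}. Their averages over $k$ are the per-user rates $R^{Dist}$ and $R^{CEO}$. In \cite{SP} the maximum is evaluated at $l=2$ for $k=1$ and at $l=1$ otherwise. Our argument holds for each $l\neq k$, so the maximizer need not be identified.

The protocols are compared at a common $\sigma_{Q}^{2}$. They then deliver the same descriptions, and so they share the leakages (\ref{Leak}). They also share the distortions when each agent uses its own measurement in its final estimate, as in (\ref{Dist}).

\section{\label{Sec_Main}Main Results}

The proof needs one textbook fact (see, e.g., \cite[Ch.~8]{CT}) and one identity. Differential entropy is denoted by $\ent(\cdot)$.

\begin{proposition}
\label{Prop}If a scalar $A$ and a vector $B$ are jointly Gaussian with mean zero, then
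\begin{align*}
\var(A\mid B)&=\min_{c}\E[(A-c^{T}B)^{2}],\\
\ent(A\mid B)&=\tfrac{1}{2}\log\left(2\pi e\var(A\mid B)\right).
\end{align*}
\end{proposition}

\begin{lemma}
\label{Lem}For all real $b_{1},\ldots,b_{K}$ and $c_{1},\ldots,c_{K}$, the mean square of $\sum_{j}(b_{j}Y_{j}+c_{j}Q_{j})$ is
\begin{equation}
\gamma\sum_{j}b_{j}^{2}+\beta\Big(\sum_{j}b_{j}\Big)^{2}+\sigma_{Q}^{2}\sum_{j}c_{j}^{2}.\label{Quad}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Expand the square, using $\E[Y_{j}^{2}]=\gamma+\beta$, $\E[Y_{i}Y_{j}]=\beta$ for $i\neq j$, and the independence of the $Q_{j}$.
\end{IEEEproof}

\subsection{Distortion, Leakage, and Rate}

We first reduce to local encoding and express the rates as prediction errors. The reduction and the idea behind it are from \cite[Theorems~1 and~2]{SP}; here it is done for both protocols at once.

\begin{theorem}
\label{ThLocal}In both protocols, every progressive encoding (\ref{Enc}) has the same distortions (\ref{Dist}), leakages (\ref{Leak}), and rates (\ref{Rates}) as local encoding. For $S=\emptyset$ or $S=Y_{l}$,
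\begin{equation}
r_{k}(S)=\frac{1}{2}\log\frac{\var(U_{k}\mid S,U_{<k})}{\sigma_{Q}^{2}}.\label{Pred}
\end{equation}
\end{theorem}

\begin{IEEEproof}
By (\ref{Enc}) and induction on $k$, the variables $\tilde{U}_{1},\ldots,\tilde{U}_{k}$ have the same linear span as $U_{1},\ldots,U_{k}$. Hence (\ref{Dist}) and (\ref{Leak}) do not depend on the $a_{k,l}$. Given the earlier descriptions, $\tilde{U}_{k}$ is a known shift of $U_{k}$, so
\[
r_{k}(S)=\ent(U_{k}\mid S,U_{<k})-\ent(U_{k}\mid Y_{k},U_{<k}).
\]
The last entropy is $\ent(Q_{k})$, since $Q_{k}$ is independent of $(Y_{k},U_{<k})$. Proposition \ref{Prop} now gives (\ref{Pred}), in which the $a_{k,l}$ do not appear.
\end{IEEEproof}

\subsection{Distributed Protocol}

Let $l\neq k$, and consider any linear predictor of $U_{k}$ from $(Y_{l},U_{<k})$. Its error has the form in Lemma \ref{Lem} with $b_{k}=c_{k}=1$. All terms in (\ref{Quad}) are nonnegative, so the mean square error is at least $\gamma+\sigma_{Q}^{2}$. By (\ref{Pred}), for every $k$,
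\begin{equation}
R_{k}^{Dist}\geq R_{\infty}\equiv\frac{1}{2}\log\frac{\gamma+\sigma_{Q}^{2}}{\sigma_{Q}^{2}}.\label{Floor}
\end{equation}

\subsection{Distributed vs.\ Centralized}

\textit{Effect of side information}: Access to $Y_{l}$ cannot increase the least prediction error. For the first broadcast it strictly reduces the error, because
\[
\E\big[(U_{1}-\tfrac{\beta}{\alpha}Y_{l})^{2}\big]=\E[U_{1}^{2}]-\beta^{2}/\alpha,\qquad l\neq1.
\]
Therefore, by (\ref{Pred}),
\begin{equation}
R_{k}^{Dist}\leq R_{k}^{CEO}\ \text{ for all }k,\qquad R_{1}^{Dist}<R_{1}^{CEO}.\label{Strict}
\end{equation}

\textit{Prediction by averaging}: For $k\geq2$, predict $U_{k}$ by the average of $U_{1},\ldots,U_{k-1}$. The error has coefficients $b_{k}=c_{k}=1$ and $b_{j}=c_{j}=-1/(k-1)$ for $j<k$, the rest being zero. The $b_{j}$ sum to zero, so the $\beta$ term in (\ref{Quad}) vanishes and
\[
\var(U_{k}\mid U_{<k})\leq\frac{k}{k-1}\,(\gamma+\sigma_{Q}^{2}).
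\]
For $k=1$ we have $\var(U_{1})=\alpha+\sigma_{Q}^{2}\leq\alpha(\gamma+\sigma_{Q}^{2})$, since $\alpha,\gamma\geq1$. Summing (\ref{Pred}) over $k$ gives
\begin{align}
\sum_{k=1}^{K}R_{k}^{CEO}&\leq KR_{\infty}+\frac{1}{2}\log\Big(\alpha\prod_{k=2}^{K}\frac{k}{k-1}\Big)\nonumber\\
&=KR_{\infty}+\frac{1}{2}\log(K\alpha).\label{Ceiling}
\end{align}

These bounds yield \cite[Theorem~3]{SP} with an explicit error term.

\begin{theorem}
\label{ThMain}For all $K\geq2$ and $h,\sigma_{X}^{2},\sigma_{Q}^{2}\in(0,\infty)$, and for local or progressive encoding as in (\ref{Enc}),
\begin{equation}
R_{\infty}\leq R^{Dist}<R^{CEO}\leq R_{\infty}+\frac{\log(K\alpha)}{2K}.\label{Main}
\end{equation}
Thus the distributed per-user rate is strictly smaller for every finite $K\geq 2$. As $K\rightarrow\infty$ with $h$, $\sigma_{X}^{2}$, and $\sigma_{Q}^{2}$ fixed, both rates converge to
\[
R_{\infty}=\frac{1}{2}\log\bigg(1+\frac{1+\sigma_{X}^{2}(1-\sqrt{h})^{2}}{\sigma_{Q}^{2}}\bigg).
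\]
\end{theorem}

\begin{IEEEproof}
Average (\ref{Floor}) and (\ref{Strict}) over $k$, and divide (\ref{Ceiling}) by $K$. The last term of (\ref{Main}) tends to zero because $\alpha$ grows linearly in $K$.
\end{IEEEproof}

The following remarks are not needed for the proof.

\begin{remark}
The last term of (\ref{Main}) does not involve $\sigma_{Q}^{2}$. Hence $R^{CEO}-R^{Dist}\rightarrow0$ even if the common value of $\sigma_{Q}^{2}$ changes with $K$, for instance to meet a distortion target.
\end{remark}

\begin{remark}
For fixed $h$, $\sigma_{X}^{2}$, and $\sigma_{Q}^{2}$, the gap has order exactly $(\log K)/K$. By Lemma \ref{Lem}, predicting $U_{1}$ by $Y_{l}$, $l\neq1$, gives mean square error $2\gamma+\sigma_{Q}^{2}$. Together with (\ref{Strict}), this shows that
\[
K(R^{CEO}-R^{Dist})\geq\frac{1}{2}\log\frac{\alpha+\sigma_{Q}^{2}}{2\gamma+\sigma_{Q}^{2}},
\]
and the right side is $\frac{1}{2}\log K+O(1)$. So the difference of the two sum-rates diverges, although their ratio tends to one.
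\end{remark}

\begin{remark}
The gap alone can also be bounded without any prediction. By (\ref{WZrate}), side information $Y_{l}$ saves $I(U_{k};Y_{l}\mid U_{<k})$ on broadcast $k$. Taking $l=2$ for $k=1$ and $l=1$ otherwise, the chain rule bounds the difference of the sum-rates by
\[
I(U_{1};Y_{2})+I(U_{2},\ldots,U_{K};Y_{1}\mid U_{1}).
\]
Given $X=(X_{1},\ldots,X_{K})$, the pair $(Y_{1},U_{1})$ is independent of $(Y_{2},U_{2},\ldots,U_{K})$. By data processing, each of the two terms is at most $I(X;Y_{1},U_{1})=I(X;Y_{1})=\frac{1}{2}\log\alpha$.
\end{remark}

\section{\label{Sec_Concl}Concluding Remarks}

We have obtained the Sankar-Poor comparison for the symmetric Gaussian model from bounds on scalar prediction errors. The bounds also explain the result. Side information can remove only the common part of the measurements, which is the $\beta$ term in (\ref{Quad}), and averaging the earlier broadcasts already removes that part at a vanishing cost per user. The argument does not address outer bounds, or how far either protocol is from the best possible code.

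\end{document}
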